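# Which Solution Does the Hybrid Projection-Proximal Point Algorithm Find?

Claude

*Autonomous unpublished manuscript*

The hybrid projection-proximal point algorithm of Solodov and Svaiter finds a zero of a maximal monotone operator in a Hilbert space while solving its subproblems only to a fixed relative tolerance $\sigma$. We ask how far its weak limit can be from that of the exact proximal point method, run from the same point with the same bounded sequence of regularization parameters. The distance is measured relative to the initial distance to the solution set, in the worst case over spaces, operators, starting points and errors. We give a necessary and sufficient condition on the parameters for this quantity to tend to zero with $\sigma$. The condition fails for some nonincreasing sequences. For constant or polynomially decreasing parameters the exact order is $\sqrt\sigma$, and it is $\sigma\sqrt{\log(1/\sigma)}$ if only subdifferentials of convex functions are allowed. For subdifferentials, a bound of order $\sqrt\sigma$ holds for all bounded parameter sequences, and is sharp for a geometric one.

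*Keywords:* Maximal monotone operators, proximal point methods, relative errors, stability

*Mathematics Subject Classification:* 90C25, 47H05, 90C31

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and suppose that the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x) \tag{1.1}$$

has a nonempty solution set $S$. Given $x^0\in\mathcal H$ and regularization parameters $0<\mu_i\le\bar\mu<\infty$, the exact proximal point method

$$z^0=x^0,\qquad z^{i+1}=(I+\lambda_iT)^{-1}z^i,\qquad \lambda_i:=1/\mu_i, \tag{1.2}$$

converges weakly to some $z^\infty\in S$ [10]. Solodov and Svaiter [11] introduced the following inexact version.

**Algorithm 1.1.** *Fix $\sigma\in[0,1)$. At iteration $i$, compute $y^i$ and $v^i\in T(y^i)$ with*

$$\|v^i+\mu_i(y^i-x^i)\|\le\sigma\max\{\|v^i\|,\ \mu_i\|y^i-x^i\|\}. \tag{1.3}$$

*Unless $v^i=0$ or $y^i=x^i$, set*

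$$x^{i+1}=x^i-t_iv^i,\qquad t_i:=\frac{\langle v^i,x^i-y^i\rangle}{\|v^i\|^2}. \tag{1.4}$$

By (1.3), each of the two exceptional conditions implies the other, and then $x^i\in S$. In that case we continue the sequence as a constant, with $t_i=\lambda_i$. By [11, Theorem 2.2 and (2.5)], the iterates converge weakly to some $x^\infty\in S$, and

$$\|x^{i+1}-\bar x\|^2\le\|x^i-\bar x\|^2-\|x^{i+1}-x^i\|^2\quad\text{for all }\bar x\in S. \tag{1.5}$$

For $\sigma=0$ the two methods coincide. When (1.1) has many solutions, it is natural to ask whether a small tolerance forces them to select nearly the same one. On a single problem for which (1.2) converges strongly, the answer is yes: each $x^i$ tends to $z^i$ as $\sigma\to0$, and $\|x^i-z^\infty\|$ is nonincreasing in $i$. However, this argument does not say how small $\sigma$ must be. We therefore fix $\{\mu_i\}$ and study

$$\Delta(\sigma):=\sup\frac{\|x^\infty-z^\infty\|}{\operatorname{dist}(x^0,S)}. \tag{1.6}$$

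The supremum is over all Hilbert spaces, all maximal monotone $T$ with $S\neq\emptyset$, all $x^0\notin S$, and all sequences generated by Algorithm 1.1. We write $\Delta_c(\sigma)$ when $T$ is restricted to subdifferentials of closed proper convex functions. By (1.5), $\Delta_c\le\Delta\le2$.

We have not found this question in the literature, where the analysis of hybrid methods concerns convergence, rates and complexity (e.g. [11, 12, 14, 6]). For summable errors, as in [10], nonexpansiveness of the resolvents bounds the displacement of the limit by the sum of the errors. Under (1.3) this sum need not be finite. Kobayashi's inequality [5] compares proximal sequences with different stepsizes, but its bound contains the sums of the squared stepsizes, which diverge here. The estimates of [4, 7] compare a proximal sequence with the continuous flow. The bounds obtained by passing through the flow do not vanish as two stepsize sequences approach each other. The theory of asymptotic equivalence (see [1, 8]) transfers convergence from one evolution to another, without asserting that orbits with a common initial point have nearby limits.

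Our answer is expressed through one scalar function. Let

$$\tau_i:=\sum_{j<i}\lambda_j,\qquad V_i:=\sum_{j<i}\lambda_j^2,\qquad V(s):=V_i+(s-\tau_i)^2\quad\text{for }\tau_i\le s\le\tau_{i+1},$$

and define

$$\omega(\sigma):=\sup_{s>0}\left(1-\frac{V((1-\sigma)s)}{V(s)}\right). \tag{1.7}$$

We prove that $\Delta(\sigma)\le23\sqrt{\omega(\sigma)}$, and that $\Delta(\sigma)\to0$ as $\sigma\to0$ if and only if $\omega(\sigma)\to0$ (Theorem 2.6).

We write $A\asymp B$ when $A/B$ lies between two positive constants. Call the parameters *polynomial* if $\mu_i\asymp(i+1)^{-\gamma}$ for some $\gamma\ge0$. This includes every sequence bounded above and away from zero. Theorems 2.6, 2.7 and 2.9 give the following exact orders as $\sigma\to0$.

| | polynomial parameters | worst bounded parameter sequence |
|---|---|---|
| monotone operators, $\Delta(\sigma)$ | $\sqrt\sigma$ | $1$ |
| subdifferentials, $\Delta_c(\sigma)$ | $\sigma\sqrt{\log(1/\sigma)}$ | $\sqrt\sigma$ |

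The reason for these orders is that the error has two effects. First, $T$ is evaluated at $y^i$ rather than at $x^{i+1}$. This effect accumulates only in squares and costs $O(\sigma)$ in total. Second, the projection (1.4) replaces the stepsize $\lambda_i$ by $t_i$. This effect is responsible for every entry of the table. It is absent from the extragradient correction of [12], for which the deviation is always $O(\sigma)$ (Remark 2.2). The two corrections share a convergence theory [14], but they differ in how well they preserve the limit.

We close this section with an example showing that even monotone parameters can be unstable. Let $\lambda_0=\lambda_1=1$. For $i\ge2$, let $\lambda_i$ be the largest number of the form $2^{2^j}$, with $j\ge0$ an integer, that does not exceed $i$. Fix $\sigma\in(0,1)$ and let $n=2^{2^j}$ be large. Then $V_n\le n^2$ and $\tau_n\asymp n^{3/2}$, and the next $n^2-n$ stepsizes equal $n$. For $s=\tau_n/(1-\sigma)$ we get $V(s)\ge n^2\lfloor\sigma\tau_n/n\rfloor$, so $V((1-\sigma)s)/V(s)\to0$ as $j\to\infty$. Thus $\omega(\sigma)=1$. Since $\Delta$ is nondecreasing, Theorem 2.6 gives $\Delta(\sigma)\ge1/128$ for *every* $\sigma\in(0,1)$.

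## 2. Stability Analysis

Throughout, $\{\mu_i\}$ is bounded, $\sigma\in(0,1)$, and

$$\theta:=1-\sigma,\qquad \omega:=\omega(\sigma),\qquad d:=\operatorname{dist}(x^0,S)>0.$$

Taking $s\le\lambda_0$ in (1.7) gives $1-\omega\le\theta^2$. In particular, $\sigma\le\omega$.

Stepsizes $\{t_i\}$ are called *admissible* if $\theta\lambda_i\le t_i\le\lambda_i/\theta$ for all $i$. The *proximal sequence* with these stepsizes is $u^0=x^0$, $u^{i+1}=(I+t_iT)^{-1}u^i$. Put

$$a^i:=\frac{u^i-u^{i+1}}{t_i}\in T(u^{i+1}),\qquad b^i:=\frac{z^i-z^{i+1}}{\lambda_i}\in T(z^{i+1}).$$

We use the classical facts [3, 10] that $\{u^i\}$ converges weakly to some $u^\infty\in S$, that $\|a^i\|$ and $\|b^i\|$ are nonincreasing, and that

$$\sum_it_i^2\|a^i\|^2\le d^2,\qquad\sum_i\lambda_i^2\|b^i\|^2\le d^2. \tag{2.1}$$

The first lemma reduces Algorithm 1.1 to exact iterations with perturbed stepsizes. Its key inequality is a variant, for two different current points, of the one-step error bound in [13].

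**Lemma 2.1.** (i) *For any sequence generated by Algorithm 1.1, the stepsizes in (1.4) are admissible, and the corresponding proximal sequence satisfies*

$$\|x^i-u^i\|\le\frac{\sigma d}{\sqrt{1-\sigma^2}}\quad\text{for all } i. \tag{2.2}$$

*The same bound holds for $\|x^\infty-u^\infty\|$.*

(ii) *Every proximal sequence with admissible stepsizes can be generated by Algorithm 1.1.*

**Proof.** Consider an iteration with $v^i\ne0$. Let $q=\mu_i(x^i-y^i)$ and $M=\max\{\|v^i\|,\|q\|\}$. By (1.3), $\|v^i-q\|\le\sigma M$. Taking the inner product of $v^i-q$ with the longer of the two vectors gives $\langle v^i,q\rangle\ge\theta M^2$. Hence $\|q\|\le\|v^i\|/\theta$, and

$$\theta\le\mu_it_i=\frac{\langle v^i,q\rangle}{\|v^i\|^2}\le\frac1\theta .$$

The longer vector is within $\sigma M$ of the line spanned by the other. So the sine of the angle between $v^i$ and $x^i-y^i$ is at most $\sigma$. Since $x^i-x^{i+1}$ is the orthogonal projection of $x^i-y^i$ onto the line spanned by $v^i$,

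$$\|x^{i+1}-y^i\|^2\le\frac{\sigma^2}{1-\sigma^2}\|x^{i+1}-x^i\|^2. \tag{2.3}$$

This also holds when $v^i=0$.

Let $g=t_i(v^i-a^i)$. By monotonicity, $\langle g,y^i-u^{i+1}\rangle\ge0$. Therefore

$$\begin{aligned}\|x^i-u^i\|^2-\|x^{i+1}-u^{i+1}\|^2&=\|g\|^2+2\langle g,x^{i+1}-u^{i+1}\rangle\\&\ge\|g\|^2+2\langle g,x^{i+1}-y^i\rangle\\&\ge-\|x^{i+1}-y^i\|^2.\end{aligned} \tag{2.4}$$

Summing, and using (2.3) and (1.5), we obtain (2.2). The bound passes to the limits by weak lower semicontinuity of the norm.

For (ii), suppose $x^i=u^i$ and take $y^i=u^{i+1}$, $v^i=a^i$. Admissibility gives $|1-\mu_it_i|\le\sigma\max\{1,\mu_it_i\}$, which implies (1.3). Then (1.4) returns $x^{i+1}=u^{i+1}$. □

**Remark 2.2.** The extragradient variant [12] uses $\sigma\mu_i\|y^i-x^i\|$ on the right of (1.3) and sets $x^{i+1}=x^i-\lambda_iv^i$. Then $\|x^{i+1}-y^i\|\le\sigma\|x^i-y^i\|$. For $\bar x\in S$, monotonicity gives

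$$\|x^{i+1}-\bar x\|^2\le\|x^i-\bar x\|^2-(1-\sigma^2)\|x^i-y^i\|^2.$$

Now (2.4) applies with $t_i=\lambda_i$. It yields $\|x^i-z^i\|\le\sigma d/\sqrt{1-\sigma^2}$ for all $i$, whatever the parameters.

It remains to compare $u^\infty$ with $z^\infty$. For a nonincreasing function $h:[0,\infty)\to[0,\infty)$, define

$$Q(h):=\sum_i\lambda_i^2\left(\int_0^12(1-r)\,h(\tau_i+r\lambda_i)\,dr\right)^2 .$$

Let $\tilde\tau_i,\tilde V,\tilde\omega,\tilde Q$ be defined like $\tau_i,V,\omega,Q$, with $t_i$ in place of $\lambda_i$. The *speeds* of the two sequences are the nonincreasing functions

$$a(s):=\|a^i\|\ \text{ on }[\tilde\tau_i,\tilde\tau_{i+1}),\qquad b(s):=\|b^i\|\ \text{ on }I_i:=[\tau_i,\tau_{i+1}).$$

By (2.1), $\tilde Q(a)\le d^2$ and $Q(b)\le d^2$. As in [7], we work with piecewise linear interpolants, but we compare two discrete trajectories directly.

**Lemma 2.3.** *For admissible stepsizes,*

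$$2\|u^\infty-z^\infty\|^2\le\big(\tilde Q(b)-Q(b)\big)+\big(Q(a)-\tilde Q(a)\big).$$

**Proof.** We may assume that the right-hand side is finite. For $s\in[\tilde\tau_i,\tilde\tau_{i+1})\cap I_j$, set

$$\alpha(s)=\tilde\tau_{i+1}-s,\quad\beta(s)=\tau_{j+1}-s,\quad u(s)=u^{i+1}+\alpha(s)a^i,\quad z(s)=z^{j+1}+\beta(s)b^j.$$

The curves $u$ and $z$ are continuous and start at $x^0$. Since $\langle a^i-b^j,u^{i+1}-z^{j+1}\rangle\ge0$, for almost every $s$ we have

$$\begin{aligned}\frac{d}{ds}\|u-z\|^2&\le-2\langle a^i-b^j,\alpha a^i-\beta b^j\rangle\\&\le2\alpha(ab-a^2)+2\beta(ab-b^2).\end{aligned} \tag{2.5}$$

The function $a$ is constant on each $[\tilde\tau_i,\tilde\tau_{i+1})$. Integrating over these intervals and applying the arithmetic-geometric mean inequality to each term gives

$$\int_0^\infty2\alpha a^2\,ds=\tilde Q(a),\qquad\int_0^\infty2\alpha ab\,ds\le\frac{\tilde Q(a)+\tilde Q(b)}2 .$$

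In the same way, $\int_0^\infty2\beta b^2\,ds=Q(b)$ and $\int_0^\infty2\beta ab\,ds\le(Q(a)+Q(b))/2$. To finish, integrate (2.5) and use that $u(s)-z(s)$ converges weakly to $u^\infty-z^\infty$. □

The next lemma shows that both differences in Lemma 2.3 are small. This is where monotonicity of the speeds is used.

**Lemma 2.4.** *If the stepsizes are admissible and $\omega\le1/4$, then $\tilde Q(b)\le(1+150\omega)Q(b)$.*

**Proof.** Let $b^*(s)=b(\theta s)$. Since $\tilde\tau_i+rt_i\ge\theta(\tau_i+r\lambda_i)$ and $t_i\le\lambda_i/\theta$,

$$\tilde Q(b)\le\theta^{-2}Q(b^*)\le\frac{Q(b^*)}{1-\omega}. \tag{2.6}$$

For $j\ge1$ let $\nu_j=\|b^{j-1}\|^2-\|b^j\|^2\ge0$. Because $\|b^i\|\to0$,

$$b(s)^2=\sum_{j:\ \tau_j>s}\nu_j,\qquad Q(b)=\sum_j\nu_jV_j. \tag{2.7}$$

We need two consequences of (1.7). The first is $V(\tau_j/\theta)\le2V_j$. For the second, let $0<h\le\min\{\lambda_i,\sqrt{V_i}\}$ and $s=\tau_i+h$. Then $V(\theta s)\le V_i+(h-\sigma s)_+^2$, where $r_+=\max\{r,0\}$. Hence

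$$h\min\{h,\sigma(\tau_i+h)\}\le V(s)-V(\theta s)\le\omega V(s)\le2\omega V_i. \tag{2.8}$$

Call $I_i$ *short* if $\lambda_i^2\le V_i$, and *long* otherwise. We estimate separately the contributions of the two kinds of intervals to $Q(b^*)-Q(b)$.

By Jensen's inequality and (2.7), the short intervals contribute at most

$$\sum_{I_i\text{ short}}\int_{I_i}2\beta\,\big((b^*)^2-b^2\big)\,ds=\sum_j\nu_j\sum_{I_i\text{ short}}\int_{I_i\cap[\tau_j,\tau_j/\theta)}2\beta\,ds .$$

Fix $j$ and consider the inner sum. The intervals contained in $[\tau_j,\tau_j/\theta)$ give at most $V(\tau_j/\theta)-V_j\le\omega V(\tau_j/\theta)$. At most one other interval meets this set, namely one with $\tau_i<\tau_j/\theta<\tau_{i+1}$. If it is short, then by (2.8) with $h=\lambda_i$ it gives at most

$$2\lambda_i\min\{\lambda_i,\sigma\tau_{i+1}\}\le4\omega V_i\le4\omega V(\tau_j/\theta).$$

So the inner sum is at most $10\omega V_j$, and the short intervals contribute at most $10\omega Q(b)$.

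Now let $I_i$ be long. Then $\sigma\tau_i\le2\omega\sqrt{V_i}$. This is trivial for $i=0$, and otherwise follows from (2.8) with $h=\sqrt{V_i}$, because $2\omega<1$. On $I_i$, the function $b^*-b$ is at most $b(\theta\tau_i)$, and it vanishes for $s\ge\tau_i/\theta$. Hence the $i$th term of $Q(b^*)$ is at most $(\lambda_i\|b^i\|+\epsilon_i)^2$, where

$$\epsilon_i:=\frac{2\sigma\tau_i}{\theta}\,b(\theta\tau_i)\le8\omega\sqrt{V_i}\;b(\theta\tau_i).$$

Since $V$ at least doubles across each long interval, the sum of $V_i$ over the long intervals with $\tau_i<\tau_j/\theta$ is at most $2V(\tau_j/\theta)\le4V_j$. By (2.7),

$$\sum_{I_i\text{ long}}\epsilon_i^2\le256\,\omega^2Q(b).$$

By the Cauchy-Schwarz inequality, the long intervals contribute at most $(32\omega+256\omega^2)Q(b)\le96\omega Q(b)$.

Thus $Q(b^*)\le(1+106\omega)Q(b)$, and (2.6) gives the result. □

For lower bounds, we need to turn a temporary separation of two trajectories into a separation of their limits. We do this by adding one variable which can only increase. Given a unit vector $e\in\mathcal H$ and $c\in\mathbb R$, let

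$$K=\{(x,p)\in\mathcal H\times\mathbb R\mid\langle e,x\rangle-p\le c\},\qquad T_{e,c}(x,p)=\big(T(x)\times\{0\}\big)+N_K(x,p),$$

where $N_K$ is the normal cone. A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [9]. So $T_{e,c}$ is maximal monotone. Every $(\bar x,p)\in K$ with $\bar x\in S$ is a zero of it. If $T=\partial f$, then $T_{e,c}$ is the subdifferential of $f(x)$ plus the indicator function of $K$.

**Lemma 2.5.** *Let $\{u^i\}$ be a proximal sequence with admissible stepsizes, and let $\|e\|=1$.*

(i) *Let $\{(\hat u^i,p_i)\}$ be the proximal sequence of $T_{e,c}$ with the same stepsizes, started at $(x^0,0)$. Then $\{p_i\}$ is nondecreasing, and $2p_i\ge\langle e,u^i\rangle-c$ for $i\ge1$. If $\langle e,u^i\rangle\le c$ for all $i\le k$, then $(\hat u^i,p_i)=(u^i,0)$ for all $i\le k$.*

(ii) *We have*

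$$\Delta(\sigma)\ge\frac1{4d}\Big(\sup_i\langle e,u^i\rangle-\sup_i\langle e,z^i\rangle\Big).$$

*If $T$ is a subdifferential, the same bound holds for $\Delta_c(\sigma)$.*

**Proof.** The normals to $K$ are nonnegative multiples of $(e,-1)$. Hence $r_i:=p_{i+1}-p_i\ge0$ and

$$\hat u^{i+1}=(I+t_iT)^{-1}(\hat u^i-r_ie).$$

Resolvents are nonexpansive, so $\|\hat u^i-u^i\|\le p_i$. For $i\ge1$ the iterate lies in $K$, and therefore $p_i\ge\langle e,u^i\rangle-p_i-c$. The last assertion of (i) follows because the resolvents of $T_{e,c}$ are single-valued.

For (ii), let $\delta$ be the difference of the suprema, which we may assume positive. Take $c=\sup_i\langle e,z^i\rangle$. By (i), the exact method for $T_{e,c}$ generates $(z^i,0)$. Its weak limit $(z^\infty,0)$ is a zero at distance at most $2d$ from the starting point. With stepsizes $t_i$, the last coordinate of the limit is at least $\delta/2$. By Lemma 2.1(ii), the latter sequence can be generated by Algorithm 1.1. So the ratio in (1.6) is at least $\delta/(4d)$. □

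We apply this lemma to the translation group. Let $\mathcal H=L^2(\mathbb R)$, and let $T$ be differentiation on $H^1(\mathbb R)$. This operator is skew-adjoint, hence maximal monotone, and $S=\{0\}$. Its resolvent is

$$(I+tT)^{-1}g=\int_0^\infty \exp(-r)\,g(\cdot-tr)\,dr .$$

For $w>0$, let $\varphi_s$ be the function $\exp(-(\cdot-s)^2/w^2)$, normalized in $\mathcal H$. Then $\langle\varphi_s,\varphi_{s'}\rangle=\exp(-(s-s')^2/(2w^2))$. Curves with this kernel are used in [2] for counterexamples to strong convergence.

Take $x^0=\varphi_0$ and $e=\varphi_L$ with $L>0$, so that $d=1$. Let $\xi_0,\xi_1,\dots$ be independent exponential random variables of mean one, and set

$$X_i=\sum_{j<i}\lambda_j\xi_j,\qquad G(s)=\exp\left(-\frac{(s-L)^2}{2w^2}\right).$$

The variable $X_i$ has mean $\tau_i$ and variance $V_i$. By the resolvent formula, for stepsizes $t_i=\rho\lambda_i$ we have

$$\langle e,z^i\rangle=\mathbb E\,G(X_i),\qquad\langle e,u^i\rangle=\mathbb E\,G(\rho X_i). \tag{2.9}$$

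We can now prove the main result.

**Theorem 2.6.** *For every bounded sequence of positive parameters $\{\mu_i\}$ and every $\sigma\in(0,1)$,*

$$\frac1{128}\big(\omega(\sigma)-2\sigma\big)_+^2\le\Delta(\sigma)\le23\sqrt{\omega(\sigma)} .$$

*In particular, $\Delta(\sigma)\to0$ as $\sigma\to0$ if and only if $\omega(\sigma)\to0$.*

**Proof.** We begin with the upper bound. Since $\Delta\le2$, we may assume $\omega\le1/20$. Let $\{t_i\}$ and $\{u^i\}$ be as in Lemma 2.1(i). Comparing the points $\tilde\tau_i+rt_i$ and $\tau_i+r\lambda_i$, for $r\in[0,1]$, gives

$$\theta^2V(\theta s)\le\tilde V(s)\le\theta^{-2}V(s/\theta).$$

Consequently

$$\frac{\tilde V(\theta s)}{\tilde V(s)}\ge\theta^4\,\frac{V(\theta^2s)}{V(s/\theta)}\ge(1-\omega)^5,$$

so $\tilde\omega\le5\omega\le1/4$. Admissibility is symmetric in $\{\lambda_i\}$ and $\{t_i\}$. Hence Lemma 2.4 also gives $Q(a)\le(1+750\omega)\tilde Q(a)$. By Lemma 2.3 and (2.1),

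$$\|u^\infty-z^\infty\|^2\le450\,\omega d^2 .$$

Lemma 2.1 gives $\|x^\infty-u^\infty\|\le\sqrt\omega\,d$, and the upper bound follows.

For the lower bound we use (2.9). We have

$$\mathbb E(X_{i+1}-L)^2-\mathbb E(X_i-L)^2=2\lambda_i(\tau_{i+1}-L).$$

So $\mathbb E(X_i-L)^2=V_i+(\tau_i-L)^2$ is smallest when $L\in I_i$, that is,

$$\min_i\mathbb E(X_i-L)^2=V(L)\quad\text{for every }L>0. \tag{2.10}$$

The fourth central moment of $X_i$ is $3V_i^2+6\sum_{j<i}\lambda_j^4\le9V_i^2$. By the Minkowski and Cauchy-Schwarz inequalities,

$$\big(\mathbb E(X_i-L)^4\big)^{1/4}\le|\tau_i-L|+\sqrt{3V_i}\le2\big(\mathbb E(X_i-L)^2\big)^{1/2}. \tag{2.11}$$

Suppose that $L$ is such that

$$\epsilon:=1-\frac{V(\theta L)}{\theta^2V(L)}>0 .$$

Choose $\rho=1/\theta$, $r=\epsilon/8$ and $w^2=V(L)/r$. By (2.10) at the point $\theta L$, we have $\min_i\mathbb E(\rho X_i-L)^2=(1-\epsilon)V(L)$. Since $\exp(-x)\ge1-x$,

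$$\sup_i\langle e,u^i\rangle\ge1-(1-\epsilon)r/2 .$$

For any $i$, let $Y=(X_i-L)/(\mathbb E(X_i-L)^2)^{1/2}$. Then $\mathbb EY^2=1$, and $\mathbb EY^4\le16$ by (2.11). By (2.10), $G(X_i)\le\exp(-rY^2/2)$. Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we get

$$\langle e,z^i\rangle\le1-r/2+2r^2 .$$

The two suprema therefore differ by at least $\epsilon r/2-2r^2=\epsilon^2/32$. Lemma 2.5(ii) gives $\Delta(\sigma)\ge\epsilon^2/128$. Finally, the supremum of $\epsilon$ over $L$ is $(\theta^2-1+\omega)/\theta^2\ge\omega-2\sigma$. □

For polynomial parameters the upper bound has the right order. The idea is that after about $1/\sigma$ iterations, the perturbed sequence can be half a step ahead of the exact one, while a step can still have length about $\sqrt\sigma$. Two applications of Lemma 2.5 preserve this difference in the limit.

**Theorem 2.7.** *If $\mu_i\asymp(i+1)^{-\gamma}$ with $\gamma\ge0$, then $\Delta(\sigma)\asymp\sqrt\sigma$ as $\sigma\to0$.*

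**Proof.** All constants below depend only on $\{\mu_i\}$. For $i\ge1$ we have $\tau_i\asymp i^{\gamma+1}$ and $V_i\asymp i^{2\gamma+1}$. The quotient $sV'(s)/V(s)$ equals $2$ inside $I_0$, and is at most $2\lambda_i\tau_{i+1}/V_i$ inside $I_i$. So it is bounded by some $C\ge2$. Hence $\omega\le1-\theta^C\le C\sigma$, and Theorem 2.6 gives the upper bound.

For the lower bound, let $n$ be large and use (2.9) with $L=\tau_n$ and $w^2=V_n$. Write

$$g_i=\mathbb E\,G(X_i),\qquad M_i=\max_{j\le i}g_j .$$

Then $g_n\ge1-V_n/(2w^2)=1/2$. If $\tau_i\le L-8w$, Chebyshev's inequality gives $g_i\le1/16+\exp(-8)<1/4$. Since $w\asymp n^{\gamma+1/2}$, this applies to all $i\le n-C_1\sqrt n$, for a suitable constant $C_1$. Thus $M_i$ rises by at least $1/4$ during the last $O(\sqrt n)$ indices up to $n$. Consequently there is $k\in[n/2,n)$ with

$$2\delta:=g_{k+1}-M_k\ge\frac{c_1}{\sqrt n},$$

where $c_1>0$ is a constant. Put $c=M_k+\delta=g_{k+1}-\delta$.

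Let $\bar\rho=\tau_{k+1}/\tau_k=1+O(1/n)$. Then

$$\bar\rho X_k=X_k+\lambda_k+(\bar\rho-1)(X_k-\tau_k),\qquad X_{k+1}=X_k+\lambda_k+\lambda_k(\xi_k-1).$$

We have $|G'|\le1/w$ and $|G''|\le1/w^2$. Also, $\xi_k-1$ has mean zero and variance one, and is independent of $X_k$. Comparing both variables with $X_k+\lambda_k$, we obtain

$$|\mathbb E\,G(\bar\rho X_k)-g_{k+1}|\le(\bar\rho-1)\frac{\sqrt{V_k}}w+\frac{\lambda_k^2}{2w^2}=O(1/n).$$

For large $n$ this is less than $\delta$. So the continuous function $\rho\mapsto\max_{i\le k}\mathbb E\,G(\rho X_i)$ equals $c-\delta$ at $\rho=1$ and exceeds $c$ at $\bar\rho$. Choose $\rho\in[1,\bar\rho]$ at which it equals $c$. Taking $n=\lceil C_2/\sigma\rceil$ with $C_2$ large ensures $\bar\rho\le1+\sigma$, so the stepsizes $\rho\lambda_i$ are admissible.

Now consider $T_{e,c}$, started at $(x^0,0)$, and the functional $\ell(x,p)=\langle e,x\rangle-2p$, which has norm $\sqrt5$. Lemma 2.5(i) gives the following.

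* With stepsizes $\rho\lambda_i$, the iterates are $(u^i,0)$ for $i\le k$. So $\ell=c$ at one of them.
* With stepsizes $\lambda_i$, we have $\ell\le c-\delta$ at the iterates with $i\le k$. All later iterates lie in $K$ and have $p\ge\delta/2$, so there $\ell\le c-p\le c-\delta/2$.

Since $c>0$, the origin is a zero of $T_{e,c}$, at distance $1$ from the starting point. Applying Lemma 2.5(ii) to $T_{e,c}$ and the unit vector $(e,-2)/\sqrt5$ gives $\Delta(\sigma)\ge\delta/(8\sqrt5)$. This is at least a constant times $\sqrt\sigma$. □

We turn to subdifferentials. Both lower bounds come from one piecewise linear function, on which perturbations of alternating sign add up in a fixed direction.

**Lemma 2.8.** *Let $m\ge2$ be even, let $0=n_0<n_1<\dots<n_m$, and put $\Lambda_j=\tau_{n_{j+1}}-\tau_{n_j}$. Suppose that, for some $\eta\in(0,1]$,*

$$\Lambda_{j+1}\ge8\Lambda_j\ \ (j\le m-2),\qquad\lambda_{n_j}\ge\eta\Lambda_j\ \ (j\le m-1),\qquad(m+32)\sigma\le\eta .$$

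*Then $\Delta_c(\sigma)\ge\sigma\sqrt m/48$.*

**Proof.** Let $e,e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+2}$. Set

$$D_j=e_j+e_{j+1}+(-1)^je/3\quad(0\le j<m),\qquad D_m=0 .$$

Call the interval $[\tau_{n_j},\tau_{n_{j+1}}]$ *phase $j$*. Let $\zeta(s)$ be the path which starts at $x^0=0$, has velocity $D_j/\Lambda_j$ in phase $j$, and is constant after phase $m-1$. Note that $0\le\langle e,\zeta(s)\rangle\le1/3$.

For $j\le m-2$, let $q_j=\Lambda_j/\Lambda_{j+1}\le1/8$, and let $s_j$ be the midpoint of $I_{n_{j+1}}$. Let $q_{m-1}=0$ and $s_{m-1}=\tau_{n_m}$. Define

$$N_j=D_j-q_jD_{j+1},\qquad\psi_j(x)=\langle N_j,x-\zeta(s_j)\rangle,\qquad f(x)=\sum_{j=0}^{m-1}\frac{(-\psi_j(x))_+}{\Lambda_j}.$$

The sum $\sum_{l\ge j}N_l/\Lambda_l$ telescopes to $D_j/\Lambda_j$. Hence

$$-D_j/\Lambda_j\in\partial f(x)\quad\text{if }\psi_l(x)\ge0\text{ for }l<j\text{ and }\psi_l(x)\le0\text{ for }l\ge j. \tag{2.12}$$

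We next find the signs of $\psi_j$ along the path. Its increment over phase $l$ is

$$\langle N_j,D_l\rangle=A_{jl}+(-1)^{j+l}(1+q_j)/9. \tag{2.13}$$

Here $A_{jl}$ equals $1$, $2-q_j$, $1-2q_j$, $-q_j$ for $l=j-1,\ j,\ j+1,\ j+2$, respectively, and is zero otherwise. The second term comes from the coordinate along $e$. The total contribution of that coordinate to $\psi_j(\zeta(s))$ is at most $(1+q_j)/9\le1/8$ in absolute value.

For $j\le m-2$ we obtain the following.

* Up to the start of phase $j$, $\psi_j\le-(2-q_j)+1/8<-1$.
* In phases $j$ and $j+1$, $\psi_j$ increases. Its increment over phase $j+1$ is at least $5/8$. It vanishes at time $s_j$, which is at distance at least $\eta\Lambda_{j+1}/2$ from every $\tau_i$. So $|\psi_j|\ge5\eta/16$ at the times $\tau_i$ in these two phases.
* At least half of phase $j+1$ comes after $s_j$. So after that phase, $\psi_j\ge(1-2q_j)/2-q_j-1/8\ge1/8$.

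The function $\psi_{m-1}$ is below $-1$ up to the start of the last phase, and then increases to $0$.

Therefore, for every $j$, the value $\psi_j(\zeta(\tau_i))$ is nonpositive for $i\le n_{j+1}$ and nonnegative for $i>n_{j+1}$. Moreover,

$$|\psi_j(\zeta(\tau_i))|\ge\eta/8\quad\text{for }i\le n_{m-1}. \tag{2.14}$$

In particular, $f$ vanishes at the endpoint of $\zeta$, which is thus a minimizer. By (2.12), the exact method for $T=\partial f$ generates $z^i=\zeta(\tau_i)$ for all $i$. Also $d\le\|\sum_jD_j\|\le2\sqrt m$.

Now take the admissible stepsizes $t_i=(1+(-1)^j\sigma)\lambda_i$ for $n_j\le i<n_{j+1}$, and $t_i=\lambda_i$ for $i\ge n_m$. Up to the index $n_{m-1}$, define points by $u^0=0$ and

$$u^{i+1}=u^i+t_iD_j/\Lambda_j\qquad(n_j\le i<n_{j+1}).$$

Then $u^i-z^i$ is a combination of the $D_l$ with coefficients in $[-\sigma,\sigma]$. By (2.13),

$$|\psi_j(u^i)-\psi_j(z^i)|\le\sigma(4+m/8)\le\eta/8 .$$

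By (2.14) and (2.12), these points are the initial terms of the proximal sequence with stepsizes $t_i$. Since $m$ is even,

$$\langle e,u^{n_{m-1}}\rangle=\frac{1+(m-1)\sigma}3\ge\sup_i\langle e,z^i\rangle+\frac{m\sigma}6 .$$

Lemma 2.5(ii) gives the result. □

**Theorem 2.9.** *The following statements hold.*

(i) *For every bounded sequence of positive parameters, $\Delta_c(\sigma)\le3\sqrt\sigma$. For $\mu_i=8^{-i}$, we have $\Delta_c(\sigma)\asymp\sqrt\sigma$ as $\sigma\to0$.*

(ii) *If $\mu_i\asymp(i+1)^{-\gamma}$ with $\gamma\ge0$, then $\Delta_c(\sigma)\asymp\sigma\sqrt{\log(1/\sigma)}$ as $\sigma\to0$.*

**Proof.** Since $\Delta_c\le2$, we may assume $\sigma\le1/2$. Let $T=\partial f$ with $\min f=0$, and let $\{t_i\}$ and $\{u^i\}$ be as in Lemma 2.1(i). Admissibility gives

$$|t_i-\lambda_i|\le2\sigma\min\{t_i,\lambda_i\}. \tag{2.15}$$

We recall two standard consequences of the subgradient inequality (cf. [4]). For $\bar x\in S$,

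$$\|u^i-\bar x\|^2-\|u^{i+1}-\bar x\|^2\ge t_i^2\|a^i\|^2+2t_if(u^{i+1}),\qquad f(u^{i+1})\ge\sum_{j>i}t_j\|a^j\|^2 .$$

Summing the first inequality, and then inserting the second, we get

$$\sum_i2t_if(u^{i+1})\le d^2,\qquad\sum_i\tilde\tau_{i+1}t_i\|a^i\|^2\le d^2. \tag{2.16}$$

The corresponding bounds hold for $\{z^i\}$.

To prove (i), apply the subgradient inequality at $u^{i+1}$ and at $z^{i+1}$:

$$\begin{aligned}\|u^{i+1}-z^{i+1}\|^2-\|u^i-z^i\|^2&\le-2\langle t_ia^i-\lambda_ib^i,\ u^{i+1}-z^{i+1}\rangle\\&\le2(\lambda_i-t_i)\big(f(u^{i+1})-f(z^{i+1})\big)\\&\le4\sigma\big(t_if(u^{i+1})+\lambda_if(z^{i+1})\big).\end{aligned}$$

By (2.16), $\|u^\infty-z^\infty\|\le2\sqrt\sigma\,d$. Lemma 2.1 adds at most $\sqrt\sigma\,d$, which gives the upper bound. For $\mu_i=8^{-i}$ and small $\sigma$, apply Lemma 2.8 with $n_j=j$, $\eta=1$, and the largest even $m\le1/\sigma-32$.

We now prove (ii). The letter $C$ denotes constants depending only on $\{\mu_i\}$. Let $n=\lceil\sigma^{-2}\rceil$. We have

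$$z^{i+1}=(I+t_iT)^{-1}\big(z^i+(t_i-\lambda_i)b^i\big).$$

By nonexpansiveness, (2.15), (2.16) and the Cauchy-Schwarz inequality,

$$\|u^n-z^n\|\le2\sigma\sum_{i<n}\lambda_i\|b^i\|\le2\sigma d\Big(\sum_{i<n}\frac{\lambda_i}{\tau_{i+1}}\Big)^{1/2}\le C\sigma d\sqrt{\log n}. \tag{2.17}$$

For the remaining iterations we use (2.5), with both interpolants restarted at time zero from $u^n$ and $z^n$. The right-hand side of (2.5) is at most $(\alpha b^2+\beta a^2)/2$.

Suppose that at some time $u$ is in step $i\ge n$ and $z$ is in step $j\ge n$. Admissibility gives $\tau_i\le2\tau_{j+1}$ and $\tau_j\le2\tau_{i+1}$, so $i\asymp j$. Hence

$$\alpha\le t_i\le C\tau_{j+1}/n,\qquad\beta\le\lambda_j\le C\tilde\tau_{i+1}/n .$$

Integrating and using (2.16), we obtain

$$\|u^\infty-z^\infty\|^2\le\|u^n-z^n\|^2+Cd^2/n .$$

Together with (2.17) and Lemma 2.1, this proves the upper bound.

For the lower bound, take $n_j=R^j-1$ with an integer $R\ge2$. Then $\Lambda_j\asymp R^{(j+1)(\gamma+1)}$, with constants independent of $j$ and $R$. Fix $R$ so large that $\Lambda_{j+1}\ge8\Lambda_j$ for all $j$. There is $c_2\in(0,1]$, independent of $m$, such that $\lambda_{n_j}/\Lambda_j\ge\eta:=c_2R^{-m}$ for all $j<m$. For small $\sigma$, the largest even $m$ with $(m+32)\sigma\le c_2R^{-m}$ satisfies $m\asymp\log(1/\sigma)$. Lemma 2.8 finishes the proof. □

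## 3. Concluding Remarks

We characterized the bounded parameter sequences for which a small relative tolerance forces the hybrid projection-proximal method to select nearly the same solution as the exact method, uniformly over all problems. For polynomial parameters we found the exact order of the deviation, both for monotone inclusions and for convex minimization.

All our lower bounds use exactly solved subproblems with slightly changed stepsizes. The results therefore also describe how the limit of the classical proximal point method depends on its parameters. For example, with a constant stepsize $\lambda$, the weak limit is Hölder continuous in $\log\lambda$ with exponent $1/2$ and a constant proportional to $\operatorname{dist}(x^0,S)$. The proof of Theorem 2.7 only rescales the stepsizes, so no better modulus holds uniformly over maximal monotone operators.

Two questions remain open. The bounds of Theorem 2.6 do not match in general, so the exact order of $\Delta$ for an arbitrary parameter sequence is undetermined. Also, our examples are either infinite-dimensional or have dimension growing as $\sigma\to0$, and better estimates may hold in a fixed dimension.

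## References

[1] F. Alvarez, J. Peypouquet: Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157 (2009).

[2] H. H. Bauschke, T. T. Tung: Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[3] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel Journal of Mathematics 29 (1978) 329–345.

[4] O. Güler: On the convergence of the proximal point algorithm for convex minimization, SIAM Journal on Control and Optimization 29 (1991) 403–419.

[5] Y. Kobayashi: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, Journal of the Mathematical Society of Japan 27 (1975) 640–665.

[6] R. D. C. Monteiro, B. F. Svaiter: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM Journal on Optimization 20 (2010) 2755–2787.

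[7] R. H. Nochetto, G. Savaré, C. Verdi: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Communications on Pure and Applied Mathematics 53 (2000) 525–589.

[8] J. Peypouquet, S. Sorin: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, Journal of Convex Analysis 17 (2010) 1113–1163.

[9] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Transactions of the American Mathematical Society 149 (1970) 75–88.

[10] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM Journal on Control and Optimization 14 (1976) 877–898.

[11] M. V. Solodov, B. F. Svaiter: A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6 (1999) 59–70.

[12] M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Analysis 7 (1999) 323–345.

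[13] M. V. Solodov, B. F. Svaiter: Error bounds for proximal point subproblems and associated inexact proximal point algorithms, Mathematical Programming 88 (2000) 371–389.

[14] M. V. Solodov, B. F. Svaiter: A unified framework for some inexact proximal point algorithms, Numerical Functional Analysis and Optimization 22 (2001) 1013–1035.
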